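# Learning Valid Latent Variable Models from Any Starting Point: Optimal Penalties for Exterior Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral estimates of latent variable models often have negative entries. Shaban et al. (2015) repair them with an exterior point method and prove that its limit is nonnegative and normalized to within $\epsilon$. Their theorem assumes that the iterates stay in a given compact set, and both of its penalties grow with the radius of that set and with $1/\epsilon$. In this work, we remove the assumption and find the optimal order of the penalties. Let $m\le1$ be the Frobenius norm of the empirical moment tensor. For multi-view models, once both penalties are at least $10m$, *every* stationary point in the whole parameter space is nonnegative. Its total normalization error is at most $9m^2/\lambda_1$, where $\lambda_1$ is the normalization penalty. This holds for any data, number of hidden states and alphabet size, and the threshold drops to ten times the residual when that is smaller. We then show that the algorithm converges from every starting point and that a simple variant ends at exactly valid parameters. We also prove matching lower bounds and extend the exact guarantee to hidden Markov models.

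## 1 INTRODUCTION & RELATED WORK

The method of moments gives fast and consistent estimators for multi-view models and hidden Markov models (HMMs) (Hsu et al., 2009; Anandkumar et al., 2014). With finite samples, however, the estimated probabilities may be negative or fail to sum to one. Correcting them directly does not always give a good starting point for local search (Balle et al., 2014).

Shaban et al. (2015) proposed to start from the uncorrected estimate and minimize the moment error plus two penalties. A quadratic penalty with weight $\lambda_1$ acts on the sums of the probability vectors, and a hinge penalty with weight $\lambda_2$ acts on negative entries. Their main result (Theorem 7) concerns multi-view models with $n_o$ symbols. It supposes that, throughout the run, all parameter vectors have Euclidean norm at most $L$ and the residual has norm below $\Upsilon$. It states that if

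$$\lambda_1>L^3\Upsilon/\epsilon,\qquad \lambda_2>L^3\Upsilon+\lambda_1(\sqrt{n_o}\,L+1),\tag{1}$$

then the limit is nonnegative and its vector of sums is within Euclidean distance $\epsilon$ of $\mathbf 1$.

This guarantee has three limitations. First, $L$ and $\Upsilon$ describe a trajectory that itself depends on the penalties. A small residual does not control $L$, because large signed rank-one terms can cancel (de Silva and Lim, 2008). Second, (1) sends $\lambda_2$ to infinity as $\epsilon\to0$, although the purpose of an exterior method is to let the iterates pass through negative values. Third, the limit is only approximately valid, and no theorem is given for HMMs.

### 1.1 EXACT PENALTY METHODS

A penalty is exact if a finite weight enforces the constraint. Classical results establish exactness near a solution (Han and Mangasarian, 1979), or on a compact set under a constraint qualification (Di Pillo and Grippo, 1989). Dolgopolik (2018a,b) gives general criteria for global exactness and for the absence of infeasible stationary points, and Jiao et al. (2025) study unbounded constraint sets. Turning such criteria into an explicit threshold requires estimates specific to the problem.

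In matrix factorization, Wang et al. (2019) and Jiang et al. (2019) obtain exact penalties for orthogonality, while keeping nonnegativity as a hard constraint. Lu et al. (2026) use the hinge penalty, with sufficiently large weights, in an exterior method for nonnegative matrix factorization. To our knowledge, (1) remains the best explicit guarantee for the objective studied here.

### 1.2 THE PROPOSED ANALYSIS

We show that the stationarity equations themselves bound the parameters, so no assumption on the trajectory is needed. We test these equations against two kinds of directions.

The first rescales one parameter vector. The resulting balancing identities are a known tool for scale-invariant factorizations (see Cohen and Leplat, 2024). The bounds they give directly deteriorate as $\lambda_1$ grows.

The second moves all columns of one view toward the uniform distribution at once. This leaves the column sums unchanged, so $\lambda_1$ drops out. It also acts on the model tensor through an orthogonal projection, so cancellation between components does not matter. The direction is the generator of the usual noise operator on a product space (O'Donnell, 2014), and we combine it with the inequality of Efron and Stein (1981).

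The outcome is Theorem 5. In its simplest form it replaces (1), and the assumption behind it, by

$$\lambda_1\ge\max\{10,\,9/\epsilon\},\qquad\lambda_2\ge10.$$

### 1.3 BASICS AND NOTATION

There are $n_s\ge1$ hidden states and $n_o\ge2$ symbols. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise, and $\boldsymbol e_j$ is a canonical basis vector. For a vector $\boldsymbol x$, let $\sigma_{\boldsymbol x}$ be the sum of its entries and $|\boldsymbol x|_-=\sum_j\max\{0,-x_j\}$. Let $\kappa(\boldsymbol x)$ be the smaller of its negative and positive masses, so that

$$\kappa(\boldsymbol x)=\min\{|\boldsymbol x|_-,\ |\boldsymbol x|_-+\sigma_{\boldsymbol x}\},\qquad \|\boldsymbol x\|_1=|\sigma_{\boldsymbol x}|+2\kappa(\boldsymbol x).\tag{2}$$

We write $\boldsymbol P=\boldsymbol I-\mathbf 1\mathbf 1^\top/n_o$ for the centering matrix. The orthogonal projection $P_t$ applies $\boldsymbol P$ along mode $t$ of a third-order tensor. We set $1/\infty=0$.

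## 2 PARAMETER ESTIMATION VIA MOMENT MATCHING

The data enter through the tensor $\hat{\mathcal M}\in\mathbb R^{n_o\times n_o\times n_o}$ of empirical frequencies of observed triples. We assume only that its entries are nonnegative and sum to one. Thus

$$n_o^{-3/2}\le m:=\|\hat{\mathcal M}\|_F\le1.$$

A parameter vector $\boldsymbol v$ consists of *blocks*, each of which should be a probability vector, and $s(\boldsymbol v)$ lists the block sums. It determines a model tensor $\mathcal T(\boldsymbol v)$ and a residual $\mathcal R(\boldsymbol v)=\hat{\mathcal M}-\mathcal T(\boldsymbol v)$. The estimation problem is

$$\text{minimize } r(\boldsymbol v)=\tfrac12\|\mathcal R(\boldsymbol v)\|_F^2\quad\text{s.t.}\quad\boldsymbol v\ge0,\ s(\boldsymbol v)=\mathbf 1.\tag{3}$$

We call its feasible points *valid*.

### 2.1 MULTI-VIEW MODELS

The blocks are the weight vector $\boldsymbol w\in\mathbb R^{n_s}$ and the columns $\boldsymbol u_i^t\in\mathbb R^{n_o}$, for $i\le n_s$ and $t\in\{1,2,3\}$. The model tensor is

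$$\mathcal T=\sum_iw_i\mathcal X_i,\qquad\mathcal X_i=\boldsymbol u_i^1\otimes\boldsymbol u_i^2\otimes\boldsymbol u_i^3.$$

### 2.2 HIDDEN MARKOV MODELS

The blocks are the initial distribution $\boldsymbol\pi$, the columns $\boldsymbol a_j$ of the transition matrix $\boldsymbol A$, and the columns $\boldsymbol o_j$ of the observation matrix $\boldsymbol O$. The model tensor is

$$\mathcal T=\sum_{i,j,l}\pi_iA_{ji}A_{lj}\ \boldsymbol o_i\otimes\boldsymbol o_j\otimes\boldsymbol o_l.$$

## 3 EXTERIOR POINT METHODS

The objective of Shaban et al. (2015) is

$$F(\boldsymbol v)=r(\boldsymbol v)+\frac{\lambda_1}2\|s(\boldsymbol v)-\mathbf 1\|_2^2+\lambda_2|\boldsymbol v|_-,\tag{4}$$

with $\lambda_1,\lambda_2>0$. We also allow $\lambda_1=\infty$, which imposes $s(\boldsymbol v)=\mathbf 1$ but still permits negative entries. Put $\lambda=\min\{\lambda_1,\lambda_2\}$.

For a block $\boldsymbol x$, let $\boldsymbol G_{\boldsymbol x}=-\nabla_{\boldsymbol x}r$. Where $F$ is finite, a vector $\boldsymbol\eta$ lies in the subdifferential $\partial F(\boldsymbol v)$ exactly when, for every block,

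$$\boldsymbol G_{\boldsymbol x}=\mu_{\boldsymbol x}\mathbf 1-\lambda_2\boldsymbol\xi_{\boldsymbol x}-\boldsymbol\eta_{\boldsymbol x}.\tag{5}$$

Here the entries of $\boldsymbol\xi_{\boldsymbol x}$ lie in $[0,1]$, equal $1$ where $\boldsymbol x$ is negative, and equal $0$ where $\boldsymbol x$ is positive. The scalar $\mu_{\boldsymbol x}$ is $\lambda_1(\sigma_{\boldsymbol x}-1)$ if $\lambda_1<\infty$, and is a free multiplier otherwise.

We call $\boldsymbol v$ *$\delta$-stationary* if some $\boldsymbol\eta\in\partial F(\boldsymbol v)$ satisfies $\|\boldsymbol\eta\|_2\max\{1,\|\boldsymbol v\|_1\}\le\delta$. It is *stationary* if this holds with $\delta=0$.

For any orthogonal projection $\Pi$,

$$\langle\Pi\mathcal R,\Pi\mathcal T\rangle=\langle\Pi\mathcal R,\Pi\hat{\mathcal M}\rangle-\|\Pi\mathcal R\|_F^2=\tfrac14\|\Pi\hat{\mathcal M}\|_F^2-\|\Pi(\mathcal R-\tfrac12\hat{\mathcal M})\|_F^2.\tag{6}$$

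Hence, writing $\rho=\langle\mathcal R,\mathcal T\rangle$, we have at every point

$$p:=\max\Big\{0,\ \rho,\ \max_t\langle P_t\mathcal R,P_t\mathcal T\rangle\Big\}\le\min\{m\|\mathcal R\|_F,\ m^2/4\}.\tag{7}$$

### 3.1 MULTI-VIEW MODELS

Let $\rho_i=w_i\langle\mathcal R,\mathcal X_i\rangle$, so that $\rho=\sum_i\rho_i$. The first lemma records what the two kinds of test directions give. All proofs are in the Appendix.

**Lemma 1.** *At a $\delta$-stationary point the following hold:*

a. *$\big|\sigma_{\boldsymbol x}\mu_{\boldsymbol x}+\lambda_2|\boldsymbol x|_--\rho_i\big|\le\delta$ for each column $\boldsymbol x=\boldsymbol u_i^t$.*

b. *$\big|\sigma_{\boldsymbol w}\mu_{\boldsymbol w}+\lambda_2|\boldsymbol w|_--\rho\big|\le\delta$.*

c. *$\big|w_i\mu_{\boldsymbol w}+\lambda_2|w_i|_--\rho_i\big|\le\delta$ for each $i$.*

d. *$\lambda_2\sum_i\kappa(\boldsymbol u_i^t)\le\langle P_t\mathcal R,P_t\mathcal T\rangle+\delta$ for each $t$.*

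Part (d) and (7) bound the cancelling mass of an entire view, independently of $n_s$ and $\lambda_1$. It follows that a negative entry can survive only if $\lambda_2$ is small.

**Lemma 2.** *At a $\delta$-stationary point $\boldsymbol v$, define $q=p+4\delta$, $D=\|\mathcal R\|_\infty$ and*

$$B=\Big(1+\frac q{\lambda_1}+\frac{2q}{\lambda_2}\Big)^3,\qquad E=q+BD,\qquad\Gamma=1+\frac{2q}{\lambda_2}+\frac{q+E+E^2/\lambda_2}{\lambda_1}.$$

*Then $\rho\ge-BD-2\delta$. If $\boldsymbol v$ has a negative entry, then $\lambda_2\le q+D\Gamma^3$.*

The only quantity not yet controlled is $D$. The next lemma shows that stationarity controls it too.

**Lemma 3.** *Let $0<y\le1$, $\lambda\ge10y$ and $\delta\le y^2/1000$. Suppose that $\boldsymbol v$ is $\delta$-stationary and $\min\{m,\|\mathcal R(\boldsymbol v)\|_F\}\le y$. Then $D\le2.5y$ and $\boldsymbol v\ge0$.*

#### 3.1.1 The Optimization Algorithm

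Write $F=g+h$. For finite $\lambda_1$, let $h=\lambda_2|\cdot|_-$. For $\lambda_1=\infty$, let $g=r$, so that $h$ also contains the constraint $s(\boldsymbol v)=\mathbf 1$. Forward-backward splitting is the iteration

$$\boldsymbol v^{(k)}=\operatorname{prox}_{\alpha h}\big(\boldsymbol v^{(k-1)}-\alpha\nabla g(\boldsymbol v^{(k-1)})\big).\tag{8}$$

For finite $\lambda_1$, this is Algorithm 2 of Shaban et al. (2015) with a constant step. Its proximal map applies $\psi(x)=\max\{x,\min\{x+\alpha\lambda_2,0\}\}$ to each entry. For $\lambda_1=\infty$, the proximal map sends a block $\boldsymbol x$ to $\psi(\boldsymbol x-\tau\mathbf 1)$, where $\tau$ makes the sum equal to one. This is a monotone piecewise linear equation in $\tau$ and can be solved by sorting.

The start is any point with $F_0=F(\boldsymbol v^{(0)})<\infty$. For $\lambda_1=\infty$, such a point is obtained by adding a multiple of $\mathbf 1$ to each block. With $b$ the number of blocks, set

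$$L_0=b+\sqrt{2bF_0/\lambda_1}+2F_0/\lambda_2,\qquad\Lambda=100(2L_0)^{10}+\lambda_1\max\{n_o,n_s\},$$

where the last term is omitted if $\lambda_1=\infty$. The following lemma is a standard application of Attouch et al. (2013).

**Lemma 4.** *For either model, let $0<\alpha\le1/\Lambda$. The iterates (8) converge to a stationary point. For every $\delta>0$, at most $8F_0L_0^2/(\alpha\delta^2)$ iterates with $k\ge1$ fail to be $\delta$-stationary.*

We can now state the main result. When $y\ge m$, its conditions on the residual hold automatically.

**Theorem 5.** *Consider a multi-view model. Let $0<y\le1$ and $\min\{\lambda_1,\lambda_2\}\ge10y$.*

a. *Every stationary point $\boldsymbol v$ of $F$ with $\min\{m,\|\mathcal R(\boldsymbol v)\|_F\}\le y$ satisfies*

$$|\boldsymbol v|_-=0,\qquad\frac{3|\rho|}{\lambda_1}\le\|s(\boldsymbol v)-\mathbf 1\|_1\le\frac{6|\rho|}{\lambda_1}\le\frac{9my}{\lambda_1}.\tag{9}$$

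b. *From any start with $F_0<\infty$, and with $0<\alpha\le1/\Lambda$, the iterates (8) converge. If $\min\{m,\sup_k\|\mathcal R(\boldsymbol v^{(k)})\|_F\}\le y$, then the limit satisfies (9), and at most $8\cdot10^6F_0L_0^2/(\alpha y^4)$ iterates with $k\ge1$ have a negative entry.*

c. *If $\lambda_1=\infty$ and $y\ge m$, the stationary points of $F$ are exactly the Karush–Kuhn–Tucker (KKT) points of (3). In particular, all of them are valid.*

To summarize, accuracy $\epsilon$ is guaranteed by

$$\lambda_1\ge\max\{10y,\ 9my/\epsilon\},\qquad\lambda_2\ge10y,\qquad y=\min\{m,\Upsilon\}.$$

In contrast to (1), neither $L$ nor $n_o$ appears, and $\lambda_2$ does not depend on $\epsilon$ or $\lambda_1$. The error is also measured in the stronger $\ell_1$ norm. The choice $y=m$ is always allowed and is known before the run. With this choice and $\alpha=1/\Lambda$, the count in (b) is polynomial in $n_o$, $n_s$, $F_0$ and, if it is finite, $\lambda_1$.

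Theorem 5 also recovers the earlier estimate, up to a constant, whenever $\epsilon\le L^3/10$. In that range (1) implies $\lambda\ge10\Upsilon$. Our proof gives $\sigma_{\boldsymbol w}\le1.1$, so $|\rho|\le1.1L^3\Upsilon$, and (9) bounds the $\ell_1$ error by $7\epsilon$.

### 3.2 HIDDEN MARKOV MODELS

In an HMM, the centering direction controls only $\boldsymbol O$. To control $\boldsymbol A$, we move all its columns toward one fixed state. When the blocks sum to one, the resulting derivative can be expressed through marginals of $\mathcal T$, which the residual controls.

**Theorem 6.** *Consider an HMM. Let $\lambda_1=\infty$, $0<y\le1$ and $\lambda_2\ge50y(1+n_oy)$. Every $(y^2/1000)$-stationary point with $\min\{m,\|\mathcal R\|_F\}\le y$ is valid.*

*Consequently, under the conditions of Theorem 5(b) on the start, the step and the residuals, the iterates converge to a valid KKT point of (3). At most $8\cdot10^6F_0L_0^2/(\alpha y^4)$ iterates with $k\ge1$ are invalid.*

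With $y=m$, this threshold depends on neither the number of hidden states nor the starting point.

## 4 LOWER BOUNDS

We now show that the bounds for multi-view models have the right order.

### 4.1 THE NONNEGATIVITY PENALTY

A penalty of order $m$, or of the order of the residual, is necessary even if one asks only about global minimizers.

**Proposition 7.** *Let $n_s=2$ and $0<\theta\le1/8$. There is a data tensor with $2\theta\le m\le3\theta$ for which the following holds, for every $\lambda_1\in(0,\infty]$. If $\lambda_2\le\theta/100$, every global minimizer of $F$ has a negative entry. If $\lambda_2=\theta/100$, these minimizers also satisfy $\lambda_2\ge\|\mathcal R\|_F/15$.*

For exact normalization and small $m$, the constant in front of the residual can be determined as well. It equals one.

**Proposition 8.** *Let $\lambda_1=\infty$. Every stationary point with $\lambda_2>(1+27m)\|\mathcal R\|_F$ is valid. Conversely, for every $n_o\ge2$ there is an instance with an invalid stationary point at which $\lambda_2=(1-1/n_o)^{3/2}\|\mathcal R\|_F$. In these instances $m\to0$ as $n_o\to\infty$.*

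### 4.2 THE NORMALIZATION PENALTY

The error $m^2/\lambda_1$ cannot be improved. In particular, no finite $\lambda_1$ gives exact validity in general.

**Proposition 9.** *There is an absolute constant $c>0$ with the following property. For $n_s=1$ and each integer $d\ge1$, there is a data tensor with $m^2=\frac58d^{-3}$ such that, whenever $\lambda\ge10m$, every stationary point satisfies $\|s(\boldsymbol v)-\mathbf 1\|_1\ge cm^2/\lambda_1$.*

## 5 CONCLUSION

For multi-view models, the exterior point objective has no stationary point with a negative entry once both penalties reach ten times the norm of the data tensor. The method therefore needs neither a compactness assumption nor a nonnegativity penalty that grows with the desired accuracy. The threshold for $\lambda_2$ and the normalization error are optimal up to absolute constants. Enforcing the sums in the proximal step gives exactly valid parameters, for HMMs as well.

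These results concern validity and convergence, and do not assert that the limit is a local or global minimum. We have not shown that the floor $\lambda_1\ge10y$ is necessary, although it is inactive once $\epsilon\le0.9m$. For HMMs, we leave open the case of finite $\lambda_1$ and the necessity of the factor $1+n_oy$.

## Appendix

We use two facts about each block:

$$\mu_{\boldsymbol x}\le\sigma_{\boldsymbol x}\mu_{\boldsymbol x},\tag{10}$$

$$\text{if }\sigma_{\boldsymbol x}\mu_{\boldsymbol x}\le a\text{ and }a\ge0,\text{ then }|\sigma_{\boldsymbol x}|\le1+a/\lambda_1.\tag{11}$$

Both are trivial for $\lambda_1=\infty$, where $\sigma_{\boldsymbol x}=1$. For finite $\lambda_1$, (10) says that $\lambda_1(\sigma_{\boldsymbol x}-1)^2\ge0$. Statement (11) holds because $\sigma(\sigma-1)\ge|\sigma|-1$ whenever $|\sigma|\ge1$.

**Proof of Lemma 1.** We have $-\langle\boldsymbol\xi_{\boldsymbol x},\boldsymbol x\rangle=|\boldsymbol x|_-$. Since $\mathcal T$ is multilinear, $\langle\boldsymbol G_{\boldsymbol x},\boldsymbol x\rangle$ equals $\rho_i$ for $\boldsymbol x=\boldsymbol u_i^t$ and equals $\rho$ for $\boldsymbol x=\boldsymbol w$. The inner product of (5) with $\boldsymbol x$ therefore gives (a) and (b). Multiplying coordinate $i$ of the equation for $\boldsymbol w$ by $w_i$ gives (c).

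For (d), take the inner product of (5) with $\boldsymbol P\boldsymbol x$, where $\boldsymbol x=\boldsymbol u_i^t$. The term $\mu_{\boldsymbol x}\mathbf 1$ vanishes. If $\bar\xi\in[0,1]$ is the mean entry of $\boldsymbol\xi_{\boldsymbol x}$, then

$$-\langle\boldsymbol\xi_{\boldsymbol x},\boldsymbol P\boldsymbol x\rangle=|\boldsymbol x|_-+\sigma_{\boldsymbol x}\bar\xi\ge\kappa(\boldsymbol x).$$

Now sum over $i$. The left sides of (5) add up to $\langle\mathcal R,P_t\mathcal T\rangle=\langle P_t\mathcal R,P_t\mathcal T\rangle$. The terms containing $\boldsymbol\eta$ add up to at most $\|\boldsymbol\eta\|_2\|\boldsymbol v\|_2\le\delta$ in absolute value. □

**Proof of Lemma 2.** By Lemma 1(d), every column has $\kappa\le q/\lambda_2$. Together with Lemma 1(a), (2) and (11), this shows that for $a\ge0$,

$$\rho_i+\delta\le a\quad\Longrightarrow\quad\|\boldsymbol u_i^t\|_1\le1+\frac a{\lambda_1}+\frac{2q}{\lambda_2}\quad(t=1,2,3).\tag{12}$$

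Since $\sum_i\rho_i\le p$ and $p\ge0$, some index $j$ has $\rho_j\le p$. By (12), $\|\mathcal X_j\|_1\le B$. Coordinate $j$ of (5) for $\boldsymbol w$ then gives

$$\mu_{\boldsymbol w}\ge\langle\mathcal R,\mathcal X_j\rangle-\delta\ge-BD-\delta\ge-E.$$

By Lemma 1(b) and (10), it follows that

$$\rho\ge\lambda_2|\boldsymbol w|_--BD-2\delta.$$

This proves the first claim and shows that $\lambda_2|\boldsymbol w|_-\le E$. Lemma 1(b) and (10) also give

$$\mu_{\boldsymbol w}\le\sigma_{\boldsymbol w}\mu_{\boldsymbol w}\le p+\delta.\tag{13}$$

Now suppose that $\boldsymbol v$ has a negative entry.

*Case 1: some $w_i<0$.* By Lemma 1(c),

$$\rho_i\le|w_i|(\lambda_2-\mu_{\boldsymbol w})+\delta\le E+E^2/\lambda_2+\delta.$$

By (12), the three columns of component $i$ have $\ell_1$ norm at most $\Gamma$. Coordinate $i$ of (5) for $\boldsymbol w$, together with (13), gives

$$\lambda_2\le\mu_{\boldsymbol w}-\langle\mathcal R,\mathcal X_i\rangle+\delta\le p+2\delta+D\Gamma^3.$$

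*Case 2: $\boldsymbol w\ge0$, and a column $\boldsymbol x$ of component $i$ has a negative entry.* By (11) and (13), $0\le w_i\le\sigma_{\boldsymbol w}\le\Gamma$. By Lemma 1(c) and (13),

$$\rho_i\le\max\{0,\sigma_{\boldsymbol w}\mu_{\boldsymbol w}\}+\delta\le p+2\delta.$$

So (12) again bounds the three columns by $\Gamma$, and hence $\|\boldsymbol G_{\boldsymbol x}\|_\infty\le D\Gamma^3$. Lemma 1(a) and (10) give $\mu_{\boldsymbol x}\le p+3\delta$. At the negative entry, (5) gives

$$\lambda_2\le\mu_{\boldsymbol x}+\|\boldsymbol G_{\boldsymbol x}\|_\infty+\delta\le q+D\Gamma^3.\qquad\square$$

**Proof of Lemma 3.** The definitions in Lemma 2 imply

$$B\le(1+3q/\lambda)^3,\qquad\Gamma\le1+3q/\lambda+E/\lambda+(E/\lambda)^2.$$

In both cases below we bound $D$ and show that $q+D\Gamma^3<\lambda\le\lambda_2$. Lemma 2 then gives $\boldsymbol v\ge0$.

*Case 1: $\|\mathcal R\|_F\le y$.* Here $D\le y\le0.1\lambda$, and (7) gives $q\le0.101\lambda$. Hence $B\le2.22$, $E\le0.33\lambda$ and $\Gamma\le1.75$. It follows that $q+D\Gamma^3\le0.64\lambda$.

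*Case 2: $m\le y$.* By (7), $q\le0.254y^2\le0.0254\lambda$, so $B\le1.25$. Put $\mathcal Z=\mathcal R-\frac12\hat{\mathcal M}$. Let $z$ be its mean entry, and let $\mathcal Z^\perp$ be $\mathcal Z$ with $z$ subtracted from every entry.

The left side of Lemma 1(d) is nonnegative, so (6) gives $\|P_t\mathcal Z\|_F^2\le m^2/4+\delta$. The projections $P_t$ commute, and their common kernel consists of the constant tensors. Diagonalizing them simultaneously yields the Efron–Stein inequality, which is the first step in

$$\|\mathcal Z^\perp\|_F^2\le\sum_t\|P_t\mathcal Z\|_F^2\le\tfrac34m^2+3\delta\le(0.87y)^2.\tag{14}$$

Therefore $D\le m/2+0.87y+|z|\le1.37y+|z|$.

It remains to bound $z$. By (6) and the first claim of Lemma 2,

$$n_o^3z^2\le\|\mathcal Z\|_F^2=m^2/4-\rho\le0.252y+1.25D.$$

Also $n_o^{-3}\le2^{-3/2}m\le0.36y$. If $\tau=D/y$ exceeded $2.5$, these bounds would give

$$(\tau-1.37)^2\le0.091+0.45\tau.$$

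This fails at $\tau=2.5$, and beyond that point the left side grows faster than the right. Hence $D\le2.5y\le\lambda/4$. It follows that $E\le0.34\lambda$, $\Gamma\le1.54$ and $q+D\Gamma^3\le0.94\lambda$. □

**Proof of Lemma 4.** We have $\|\boldsymbol v\|_1=\sum_{\boldsymbol x}\sigma_{\boldsymbol x}+2|\boldsymbol v|_-$. By Cauchy–Schwarz, $F(\boldsymbol v)\le F_0$ therefore implies $\|\boldsymbol v\|_2\le\|\boldsymbol v\|_1\le L_0$.

In both models, $\mathcal T(\boldsymbol v)=\Phi(\boldsymbol v,\dots,\boldsymbol v)$ for an $\ell$-linear map $\Phi$, with $\ell=4$ or $\ell=6$. This map has norm at most one. Indeed, the core tensor (diagonal with entries $w_i$, or with entries $\pi_iA_{ji}A'_{lj}$) has Frobenius norm at most the product of the norms of its factors. Each mode product then multiplies this norm by at most the Frobenius norm of its matrix. On the Euclidean ball of radius $a=2L_0\ge1$, we obtain

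$$\|\nabla^2r\|\le\ell^2a^{2\ell-2}+(1+a^\ell)\ell(\ell-1)a^{\ell-2}\le96a^{10}.$$

For finite $\lambda_1$, the Hessian of the quadratic penalty has norm $\lambda_1\max\{n_o,n_s\}$. Thus $\nabla g$ is $\Lambda$-Lipschitz on this ball.

Suppose that $F(\boldsymbol v)\le F_0$, and let $\boldsymbol v^+=\boldsymbol v+\boldsymbol\Delta$ be the next iterate. It minimizes the $(1/\alpha)$-strongly convex function

$$\varphi(\boldsymbol u)=g(\boldsymbol v)+\langle\nabla g(\boldsymbol v),\boldsymbol u-\boldsymbol v\rangle+\frac{\|\boldsymbol u-\boldsymbol v\|_2^2}{2\alpha}+h(\boldsymbol u).$$

On the ball, $F\le\varphi$. On the segment from $\boldsymbol v$ to $\boldsymbol v^+$, convexity gives $\varphi\le\varphi(\boldsymbol v)=F(\boldsymbol v)$. So every point of the segment with norm at most $2L_0$ has norm at most $L_0$, and by continuity the whole segment lies in the ball. Strong convexity now gives

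$$F(\boldsymbol v^+)\le F(\boldsymbol v)-\|\boldsymbol\Delta\|_2^2/(2\alpha).\tag{15}$$

The optimality condition for $\varphi$ gives

$$\boldsymbol\eta:=\nabla g(\boldsymbol v^+)-\nabla g(\boldsymbol v)-\boldsymbol\Delta/\alpha\in\partial F(\boldsymbol v^+),\qquad\|\boldsymbol\eta\|_2\le2\|\boldsymbol\Delta\|_2/\alpha.\tag{16}$$

By induction, (15) and (16) hold at every step. If $\boldsymbol v^+$ is not $\delta$-stationary, then $\|\boldsymbol\eta\|_2>\delta/L_0$, so the step decreases $F$ by more than $\alpha\delta^2/(8L_0^2)$. Since $F\ge0$, the count follows.

For convergence, we use Theorem 2.9 of Attouch et al. (2013). It concerns a proper lower semicontinuous function and a sequence satisfying inequalities of the forms (15) and (16) with fixed positive constants. Suppose that a subsequence converges to a point, that the function values along it converge to the value there, and that the Kurdyka–Łojasiewicz property holds at that point. The theorem states that the whole sequence then converges to this point, and that the point is stationary.

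Our sequence is bounded, and $F$ is continuous on its closed domain. Moreover, $F$ is semialgebraic, so it has the Kurdyka–Łojasiewicz property (Bolte et al., 2007). The theorem therefore applies. □

**Proof of Theorem 5.** (a) Lemma 3 gives $\boldsymbol v\ge0$ and $D\le\lambda/4$. If $\lambda_1=\infty$, there is nothing more to prove, so let $\lambda_1$ be finite. Lemma 1 becomes

$$\sigma_{\boldsymbol w}\mu_{\boldsymbol w}=\rho,\qquad\sigma_{\boldsymbol x}\mu_{\boldsymbol x}=\rho_i=w_i\mu_{\boldsymbol w}\quad\text{for }\boldsymbol x=\boldsymbol u_i^t.$$

No two of the $\rho_i$ have opposite signs. Hence $\sum_i|\rho_i|=|\rho|$ and $\rho_i\le p\le y\le\lambda_1/10$. By (11), all block sums are at most $1.1$.

It follows that $\|\boldsymbol G_{\boldsymbol x}\|_\infty\le1.1^3\lambda/4<\lambda_1/3$ for every block. By (5), $\mu_{\boldsymbol x}>-\lambda_1/3$, so all block sums exceed $2/3$. Therefore

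$$\lambda_1\|s(\boldsymbol v)-\mathbf 1\|_1=\frac{|\rho|}{\sigma_{\boldsymbol w}}+\sum_{i,t}\frac{|\rho_i|}{\sigma_{\boldsymbol u_i^t}}\in\Big[\frac{4|\rho|}{1.1},\ 6|\rho|\Big].$$

It remains to show that $|\rho|\le\frac32m\min\{m,\|\mathcal R\|_F\}$. For $\rho\ge0$, this follows from (7).

For $\rho<0$, all block sums are at most one, so the total mass $S$ of $\mathcal T$ lies in $[0,1]$. With $\mathcal Z$ and $z$ as in the proof of Lemma 3,

$$n_o^3z^2=(\tfrac12-S)^2n_o^{-3}\le m^2/4.$$

The first two inequalities in (14) hold at every stationary point, with $\delta=0$. Thus $\|\mathcal Z\|_F^2\le m^2$, and (6) gives $-\rho\le\frac34m^2$. This suffices when $\|\mathcal R\|_F\ge m/2$. Otherwise, $-\rho\le\|\mathcal R\|_F^2+m\|\mathcal R\|_F\le\frac32m\|\mathcal R\|_F$.

(b) By Lemma 4, the iterates converge to a stationary point. The condition on the residual passes to the limit, so part (a) applies. By Lemma 3, an iterate with a negative entry is not $(y^2/1000)$-stationary. Lemma 4 bounds the number of such iterates.

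(c) By part (a), every stationary point is valid. Equation (5) is then the KKT condition for (3).

Conversely, let $\boldsymbol v$ be a KKT point. Then $\boldsymbol G_{\boldsymbol x}=\mu_{\boldsymbol x}\mathbf 1-\boldsymbol\nu_{\boldsymbol x}$, where $\boldsymbol\nu_{\boldsymbol x}\ge0$ vanishes on the support of $\boldsymbol x$. So $\boldsymbol v$ is stationary for (4) with any sufficiently large hinge weight, and Lemma 3 for that weight gives $D\le2.5m$. Since the blocks are probability vectors, $\|\boldsymbol G_{\boldsymbol x}\|_\infty\le D$ and $\mu_{\boldsymbol x}$ equals an entry of $\boldsymbol G_{\boldsymbol x}$. Hence $\|\boldsymbol\nu_{\boldsymbol x}\|_\infty\le5m\le\lambda_2$, and (5) holds with $\boldsymbol\xi_{\boldsymbol x}=\boldsymbol\nu_{\boldsymbol x}/\lambda_2$ and $\boldsymbol\eta=0$. □

**Proof of Theorem 6.** Put $\delta=y^2/1000$. By (7), $p\le y$. All blocks sum to one, so $\|\boldsymbol x\|_1=1+2|\boldsymbol x|_-$. We bound $\boldsymbol O$, the residual, $\boldsymbol A$ and $\boldsymbol\pi$ in turn.

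*The observation matrix.* The derivative of $\mathcal T$ with respect to $\boldsymbol O$ in the direction $\boldsymbol P\boldsymbol O$ is $\sum_tP_t\mathcal T$. The argument of Lemma 1(d) gives

$$0\le\lambda_2|\boldsymbol O|_-\le\sum_t\langle P_t\mathcal R,P_t\mathcal T\rangle+\delta\le3y+\delta.\tag{17}$$

Hence $\|\boldsymbol o_j\|_1\le1.13$ for all $j$.

*The residual.* By (6), (17) and the first inequality in (14), $\|\mathcal Z^\perp\|_F^2\le\frac34m^2+\delta$. The entries of $\mathcal R$ sum to zero, so $\mathcal R$ is the sum of $\mathcal Z^\perp$ and the centered version of $\frac12\hat{\mathcal M}$. If $m\le y$, this gives $\|\mathcal R\|_F\le1.4y$. Otherwise $\|\mathcal R\|_F\le y$ by hypothesis. In both cases,

$$\|\mathcal R\|_F\le1.4y,\qquad\|\mathcal R\|_F(1+n_o\|\mathcal R\|_F)\le0.04\lambda_2.$$

*The transition matrix.* For any block, $\langle\mathbf 1,\boldsymbol x-\boldsymbol e_1\rangle=0$ and $-\langle\boldsymbol\xi_{\boldsymbol x},\boldsymbol x-\boldsymbol e_1\rangle\ge|\boldsymbol x|_-$. We test (5) against $\boldsymbol A-\boldsymbol e_1\mathbf 1^\top$, whose Frobenius norm is at most $\|\boldsymbol A\|_1+n_s\le\|\boldsymbol v\|_1$. Since $\mathcal T$ is quadratic in $\boldsymbol A$, we obtain

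$$\lambda_2|\boldsymbol A|_-\le2\rho-\langle\mathcal R,\boldsymbol t_1\otimes\boldsymbol o_1\otimes\boldsymbol O\boldsymbol a_1\rangle-\langle\mathcal R,\boldsymbol T_{12}\otimes\boldsymbol o_1\rangle+\delta,$$

where $\boldsymbol t_1=\boldsymbol O\boldsymbol\pi$ and $\boldsymbol T_{12}=\sum_{i,j}\pi_iA_{ji}\,\boldsymbol o_i\otimes\boldsymbol o_j$.

Because the blocks sum to one, $\boldsymbol t_1$ and $\boldsymbol T_{12}$ are marginals of $\mathcal T=\hat{\mathcal M}-\mathcal R$. Marginals of $\hat{\mathcal M}$ have Euclidean norm at most one, and summing out one mode has operator norm $\sqrt{n_o}$. So both have Euclidean norm at most $1+n_o\|\mathcal R\|_F$. Also $\|\boldsymbol O\boldsymbol a_1\|_2\le1.13(1+2|\boldsymbol A|_-)$. Dividing by $\lambda_2$ gives

$$|\boldsymbol A|_-\le0.041+0.04\big(1.13^2(1+2|\boldsymbol A|_-)+1.13\big).$$

Hence $|\boldsymbol A|_-\le0.16$, and $\|\boldsymbol a_j\|_1\le1.32$ for all $j$.

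*The initial distribution.* We now have $\|\boldsymbol G_{\boldsymbol\pi}\|_\infty\le1.4y\cdot1.32^2\cdot1.13^3\le3.6y$. Testing (5) against $\boldsymbol\pi-\boldsymbol e_1$, whose norm is at most $\|\boldsymbol v\|_1$, gives

$$\lambda_2|\boldsymbol\pi|_-\le\rho+3.6y+\delta\le4.7y.$$

Hence $\|\boldsymbol\pi\|_1\le1.2$.

*Nonnegativity.* Every block has $\ell_1$ norm at most $1.32$. Each partial derivative of $\mathcal T$ is a sum of at most three tensors, each with $\ell_1$ norm at most $1.32^5$. Thus

$$\|\nabla r\|_\infty\le3\cdot1.32^5\cdot1.4y\le17y.$$

A block with a negative entry also has a positive entry. Subtracting these two coordinates of (5) would give $\lambda_2\le34y+2\delta<50y$, a contradiction. So the point is valid. The statements about the iterates follow from Lemma 4, as in Theorem 5(b). □

**Proof of Proposition 7.** Let $\boldsymbol a$ be the probability vector with $a_1=a_2=(\theta/(1+\theta))^{1/3}<1/2$ and its remaining mass spread evenly. Put

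$$\hat{\mathcal M}=(1+\theta)\boldsymbol a^{\otimes3}-\theta\boldsymbol e_1^{\otimes3}.$$

This is a probability tensor. Its entry $111$ is zero, and its other seven entries with indices in $\{1,2\}$ equal $\theta$. As $n_o\to\infty$, we have $m^2=(1+\theta)^2\|\boldsymbol a\|_2^6-\theta^2\to7\theta^2$. So $2\theta\le m\le3\theta$ for large $n_o$. The displayed signed decomposition has $F=\lambda_2\theta\le\theta^2/100$.

We claim that every $\boldsymbol v\ge0$ has $\|\mathcal R\|_\infty>\theta/7$. The argument is a quantitative form of the usual fooling-set bound on nonnegative rank; Allman et al. (2015) characterize nonnegative rank two completely.

If the claim fails, the entries $211$, $121$ and $112$ of $\mathcal T$ are at least $6\theta/7$. One of the two nonnegative rank-one terms, say $\mathcal Y$, is then at least $3\theta/7$ at two of these positions. By symmetry, take them to be $211$ and $121$. Then

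$$\frac{9\theta^2}{49}\le\mathcal Y_{211}\mathcal Y_{121}=\mathcal Y_{111}\mathcal Y_{221}\le\frac\theta7\cdot\frac{8\theta}7,$$

which is false.

Thus $F>\theta^2/98$ on the nonnegative orthant. Global minimizers exist because the sublevel sets of $F$ are compact, and each of them must have a negative entry. They satisfy $\|\mathcal R\|_F^2\le\theta^2/50$, which gives the last assertion. □

**Proof of Proposition 8.** At a stationary point, $q\le m\|\mathcal R\|_F$ and $D\le\|\mathcal R\|_F$. Under the stated condition, $\Gamma=1+2q/\lambda_2\le1+2m$. Since $m\le1$,

$$q+D\Gamma^3\le\big(m+(1+2m)^3\big)\|\mathcal R\|_F\le(1+27m)\|\mathcal R\|_F<\lambda_2.$$

Lemma 2 shows that the point is valid.

For the converse, put $\boldsymbol a=\mathbf 1/n_o$, $\boldsymbol f=\boldsymbol e_1-\boldsymbol a$, $\theta=n_o^{-3}/2$ and $\beta=1-1/n_o$. Then $f_1=\|\boldsymbol f\|_2^2=\beta$ and $\langle\boldsymbol f,\boldsymbol a\rangle=0$. Take the two-component point and the data tensor

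$$\mathcal T=(1+\theta)\boldsymbol a^{\otimes3}-\theta\boldsymbol e_1^{\otimes3},\qquad\hat{\mathcal M}=\mathcal T-\theta\boldsymbol f^{\otimes3},$$

with $\boldsymbol w=(1+\theta,-\theta)$, and set $\lambda_2=\theta\beta^3$. The entries of $\hat{\mathcal M}$ sum to one and are at least $n_o^{-3}-2\theta=0$. Equation (5) holds with $\boldsymbol\eta=0$ for each block:

- The columns of the first component have $\boldsymbol G=0$. Take $\mu=0$ and $\boldsymbol\xi=0$.
- The weights have $\boldsymbol G=(0,-\lambda_2)$. Take $\mu=0$ and $\boldsymbol\xi=(0,1)$.
- The columns of the second component have $\boldsymbol G=\theta^2\beta^2\boldsymbol f$. Take $\mu=\theta^2\beta^3$, $\xi_1=0$, and $\xi_j=\theta/\beta\le1$ for $j>1$.

Finally, $\|\mathcal R\|_F=\theta\beta^{3/2}$ and $m\le(1+\theta)n_o^{-3/2}+2\theta\to0$. □

**Proof of Proposition 9.** We may assume that $\lambda_1<\infty$. Let $n_o=2d$, and let $\boldsymbol\chi_1,\boldsymbol\chi_2$ be the uniform distributions on the two halves of the alphabet. Put

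$$\hat{\mathcal M}=\gamma_1\boldsymbol\chi_1^{\otimes3}+\gamma_2\boldsymbol\chi_2^{\otimes3},\qquad(\gamma_1,\gamma_2)=(\tfrac34,\tfrac14),$$

so that $m^2=\frac58d^{-3}$. By (9) with $y=m$, it suffices to bound $d^3|\rho|$ away from zero.

By Theorem 5 and its proof, a stationary point has $\mathcal T=S\,\boldsymbol a\otimes\boldsymbol b\otimes\boldsymbol c$, where $\boldsymbol a,\boldsymbol b,\boldsymbol c$ are probability vectors and $S>0$ is the product of the four block sums. By (5), the function

$$l\mapsto\langle\hat{\mathcal M},\boldsymbol e_l\otimes\boldsymbol b\otimes\boldsymbol c\rangle-Sa_l\|\boldsymbol b\|_2^2\|\boldsymbol c\|_2^2$$

attains its maximum at every $l$ in the support of $\boldsymbol a$. Averaging against $\boldsymbol a$ shows that this maximum is $\rho/S$.

The first term is constant on each half of the alphabet. So $\boldsymbol a$ is constant on each half too, since a larger entry would lie in the support and give a smaller value. The same holds for $\boldsymbol b$ and $\boldsymbol c$. Write $\boldsymbol a=\bar a_1\boldsymbol\chi_1+\bar a_2\boldsymbol\chi_2$, and similarly for the other two. For $j=1,2$ we obtain

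$$\gamma_j\bar a_j\bar b_j\bar c_j-S\bar a_j^2\|\bar{\boldsymbol b}\|_2^2\|\bar{\boldsymbol c}\|_2^2=\bar a_jd^3\rho/S,\tag{18}$$

together with the two symmetric equations.

Suppose that $d^3\rho\to0$ along some sequence of choices of $d$, penalties and stationary points. By (9) and $\lambda_1\ge10m\ge10m^2$, all block sums tend to one, so $S\to1$. Pass to a subsequence along which $\bar{\boldsymbol a},\bar{\boldsymbol b},\bar{\boldsymbol c}$ converge. In the limit, (18) and its counterparts give

$$\bar a_j^2/\|\bar{\boldsymbol a}\|_2^2=\bar b_j^2/\|\bar{\boldsymbol b}\|_2^2=\bar c_j^2/\|\bar{\boldsymbol c}\|_2^2.$$

The three limits are therefore the same probability vector $\boldsymbol x$, and $\gamma_jx_j=\|\boldsymbol x\|_2^4$ whenever $x_j>0$. If $\boldsymbol x$ is a vertex, this requires $\gamma_j=1$. Otherwise it requires $\boldsymbol x=(\frac14,\frac34)$ and $\frac3{16}=\frac{25}{64}$. Both are false, which completes the proof. □
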